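# A Two-Thirds Law for Customer Aggregation on Planar Road Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine, up to logarithmic factors, how many demand zones pro rata aggregation needs in the worst case in Geoffrion's single commodity distribution model. We assume that demand may be split and that transportation cost is proportional to distance in an undirected planar network. Let total demand be $Q$, and suppose that some optimal solution uses at most $p$ facilities and no delivery longer than $D$. Then $p\,\epsilon^{-3/2}$ zones, times a power of $\log(2p/\epsilon)$, keep the aggregation error within $\epsilon QD$. The zones are chosen without knowledge of the candidate sites, capacities or facility costs. For $p\ge2$ and small $\epsilon$, some planar networks require a constant multiple of $p\,\epsilon^{-3/2}$ zones. For unrestricted networks there is no bound independent of network size.

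---

Distribution studies commonly replace thousands of customers by a much smaller number of zones. Geoffrion [7] bounded the error of any proposed grouping in advance of solving the model. He closed by asking for the coarsest grouping that meets a given tolerance, and for the tradeoff between error and number of zones. This paper finds the worst-case tradeoff for the true error on planar road networks. With $H$ zones and $p\ge 2$ open facilities, the error is of order $(p/H)^{2/3}$, apart from logarithms.

The classical results [4, 7, 18] bound the error of a given aggregation. When every node is a candidate site, Geoffrion's bound need not become small until almost every customer has a zone of its own (Sec. 2). For $p$-median problems on a line, Har-Peled and Kushal [9] obtain $O(p/\epsilon)$ groups by noting that only a few groups contribute error. For planar networks, the nearest results concern *coresets*, which are reweighted samples of customers. About $p\,\epsilon^{-2}$ sample points preserve $p$-median costs [3], and this extends to capacities [16]. Those guarantees are relative to the cost, and are stronger than ours in that respect. A sample, however, does not specify service for the omitted customers, whereas every solution of a zoned model is feasible in the full model at exactly the same cost. To our knowledge neither bound below was known for zones. Ideas borrowed in the proof are credited in the Appendix.

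## 1. Main Results

Let $G$ be a connected undirected network with positive edge lengths and shortest-path distance $d$. Customers $l$ and candidate facilities $k$ are located at nodes. Customer $l$ has demand $q_l>0$, and $Q=\sum_l q_l$. The model is that of [7], with all links allowed and costs proportional to distance:

$$\text{Minimize}\quad \sum_{kl}q_l\,d(k,l)\,y_{kl}+\sum_kF_k(b_k,z_k)\tag{1}$$

$$\text{subject to}\quad \sum_k y_{kl}=1\ \text{ for all } l,\qquad y\ge0,\tag{2}$$

$$b_k=\sum_lq_ly_{kl},\quad \underline v_kz_k\le b_k\le\bar v_kz_k\ \text{ for all } k,\qquad z\in Z.\tag{3}$$

Here $b_k$ is the throughput of facility $k$. The functions $F_k$ and the set $Z$ of binary opening vectors are arbitrary. An *aggregation* is a partition of the customers into *zones*, which need not be contiguous. It imposes the pro rata constraints

$$y_{kl}=y_{kl'}\quad\text{whenever } l,l' \text{ lie in the same zone.}\tag{4}$$

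A *plan* is a solution $y$ of (2). It is a *$(p,D)$-plan* if at most $p$ facilities have positive throughput and $d(k,l)\le D$ whenever $y_{kl}>0$. The diameter of $G$ is always an admissible $D$. We write $v[\cdot]$ for optimal value, and $\log$ has base 2.

**Theorem 1 (Planar Aggregation).** *There is an absolute constant $C$ with the following property. Given a planar network, its customers, an integer $p\ge1$, a distance $D>0$ and $0<\epsilon\le\frac12$, there is an aggregation with at most*

$$p\,\epsilon^{-3/2}\log^C(2p/\epsilon)\tag{5}$$

*zones such that every $(p,D)$-plan, wherever its facilities are located, can be replaced by a plan that satisfies (4), has the same throughputs, and costs at most $\epsilon QD$ more.*

*Consequently, for every model (1)–(3) on these customers that has an optimal solution whose plan is a $(p,D)$-plan,*

$$v[(1)\text{–}(3)]\le v[(1)\text{–}(4)]\le v[(1)\text{–}(3)]+\epsilon QD.\tag{6}$$

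The proof is in the Appendix. The replacement plan may use links longer than $D$. By (6), an $\eta$-optimal solution of the aggregated model is feasible and $(\eta+\epsilon QD)$-optimal in the full model.

**Theorem 2 (Sharpness).** *Let $p\ge2$, $D>0$ and $0<\epsilon\le1/225$. There is a planar network of diameter $D$, with customers, such that every aggregation with fewer than $p\,\epsilon^{-3/2}/4000$ zones violates (6) for some model with at most $p$ facilities.*

Both proofs use a description of the error in terms of prices. A *scenario* $\theta$ is a finite nonempty set of sites $k$ with prices $u_k$. Put $f_k(l)=d(k,l)+u_k$ and $f=\min_kf_k$. For a zone $L$, define

$$\operatorname{gap}(L,\theta)=\min_k\sum_{l\in L}q_l\,[f_k(l)-f(l)].$$

The *total gap* is the sum over zones. It is exactly the aggregation error of the uncapacitated model with these sites open and $F_k=u_kb_k$. Standard duality, used similarly in [16], shows that such models are the worst ones.

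**Proposition.** *Fix a set of sites. If the total gap is at most $E$ for all prices, then every plan on these sites can be replaced by a plan satisfying (4), with the same throughputs and at most $E$ additional cost.*

*Proof.* Let $y$ have throughputs $b$. By linear programming duality, the least transportation cost under (4) with throughputs $b$ is

$$\max_u\Big\{\sum_L\min_k\sum_{l\in L}q_lf_k(l)-u\cdot b\Big\}\le E+\max_u\Big\{\sum_lq_lf(l)-u\cdot b\Big\}.$$

By weak duality, the last maximum is at most the transportation cost of $y$. ∎

## 2. An Illustration: Parallel Roads

The following example proves Theorem 2 and explains the exponent. Scale so that $Q=D=1$, and put

$$M=\Big\lfloor\frac{p-1}{7\epsilon}\Big\rfloor,\qquad n=\Big\lfloor\frac1{15\sqrt\epsilon}\Big\rfloor .$$

Join two towns $A,B$ by $M$ internally disjoint roads of length 1. Each road has a node at its midpoint. It also has customers at distances $t=\frac25+\frac{i}{5n}$ from $A$, for $i=1,\dots,n$. All demands equal $1/(Mn)$.

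Suppose that $H$ zones have total gap at most $\epsilon$ in every scenario with at most $p$ sites. In each zone choose a road carrying the most demand, and call the zone's customers on other roads *strays*. Let $\sigma$ be the total demand of strays.

*Zones must mostly keep to one road.* Open $A$ and the midpoints of $p-1$ distinct random roads, all at price zero. A customer's distance is at most $0.1$ from its own midpoint, between $0.4$ and $0.6$ from $A$, and at least $0.9$ from any other midpoint.

If a zone is served from $A$, its customers on selected roads lose at least $0.3$ per unit. If it is served from a midpoint, all its customers off that road lose at least $0.3$ per unit, and their demand is at least that of its strays. In either case the gap is at least $0.3$ times the demand of the zone's strays on selected roads. Averaging gives $\epsilon\ge0.3\,\sigma(p-1)/M$, so $\sigma<\frac12$.

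*Zones must also be short.* Open $A$ at price 0 and $B$ at price $2\tau-1$. A zone $L$ with mean position $\bar t$ has gap

$$2\min\Big\{\sum_{l\in L}q_l(t_l-\tau)_+,\ \sum_{l\in L}q_l(\tau-t_l)_+\Big\}.$$

Its integral over $0\le\tau\le1$ is $\sum_{l\in L}q_l(t_l-\bar t)^2$. If $L$ has $j$ customers on its chosen road, this is at least

$$\frac1{Mn}\cdot\frac{j(j^2-1)}{12\,(5n)^2}\ \ge\ \frac1{Mn}\cdot\frac{j-1}{50n^2}.$$

The numbers $j$ sum to more than $Mn/2$. Thus $H\le Mn/4$ would give $\epsilon\ge1/(200n^2)>\epsilon$. Hence $H>Mn/4\ge p\,\epsilon^{-3/2}/4000$. ∎

Local facilities therefore force about $p/\epsilon$ separate roads, and the two towns force about $\epsilon^{-1/2}$ zones along each. Theorem 1 says that no planar network is substantially worse.

The bound of [7] cannot establish this. For a zone $L$ it equals $\sum_{l\in L}q_l\max_k[\bar d(k,L)-d(k,l)]$, where $\bar d$ is demand-weighted mean distance. Take a star with $n$ unit spokes, equal customers at the leaves, and every node a candidate. Choosing $k=l$ shows that the bound totals at least $2Q(1-H/n)$ for any $H$ zones.

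## 3. The Need for a Structural Assumption

Theorem 1 fails for unrestricted networks, even with $p=2$. Take $n$ sites and $2^n$ equal customers $x\in\{0,1\}^n$, with $Q=1$. Join site $k$ to customer $x$ by an edge of length $1+x_k$. These edges are shortest paths, so we may take $D=2$.

Fix $H$ zones, and let $m_k$ be the mean of $x_k$ over the zone of a random customer. The coordinates are independent, so their mutual informations with the zone sum to at most $\ln H$. Pinsker's inequality gives $2\sum_k\mathbb E(m_k-\frac12)^2\le\ln H$.

Open two independent uniformly random sites $k,k'$ at price zero. The expected total gap is

$$\mathbb E\min(m_k,m_{k'})-\mathbb E\min(x_k,x_{k'})\ \ge\ \frac14-\frac1{4n}-\sqrt{\frac{2\ln H}{n}}.$$

For large $n$, an error below $1/5$ thus requires exponentially many zones in $n$.

## 4. Extension to a Two-Stage Model

The replacement in Theorem 1 preserves every throughput. Hence (6) remains valid, with the same zones and the same hypothesis on an optimal plan, after adding any variables, costs and constraints that involve $y$ only through $b$.

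This covers the two-stage model of [7, Sec. 5], since the flows from plants to facilities can be left unchanged. The inbound costs are arbitrary and need not come from a planar network. Unit charges depending only on the facility, or only on the customer, may also be added.

## 5. Designing Aggregations

The proof forms one zone at a time. It keeps a weight for each scenario in a finite list, chooses a zone with small average loss under these weights, and raises the weights of the scenarios that the zone harms.

**Corollary.** *The aggregation of Theorem 1 can be computed using a number of arithmetic operations polynomial in the input size, plus $(2p/\epsilon)^{O(p\log 2p)}$. If the leading factor $p$ in (5) is relaxed to $p^3$, the number of operations can be made polynomial in the input size, $p$ and $1/\epsilon$.*

The constants have not been optimized, and no claim is made about practical running time. We leave open whether (5) can be attained in time polynomial in $p$, and whether $QD$ can be replaced by the optimal transportation cost.

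## References

1. Awerbuch, B., "Complexity of Network Synchronization," *J. ACM* 32 (1985).
2. Chazelle, B. and E. Welzl, "Quasi-Optimal Range Searching in Spaces of Finite VC-Dimension," *Discrete Comput. Geom.* 4 (1989).
3. Cohen-Addad, V., A. Draganov, M. Russo, D. Saulpic and C. Schwiegelshohn, "A Tight VC-Dimension Analysis of Clustering Coresets with Applications," arXiv:2501.06588.
4. Francis, R.L., T.J. Lowe and A. Tamir, "Aggregation Error Bounds for a Class of Location Models," *Operations Research* 48 (2000).
5. Federer, H., *Geometric Measure Theory*, Springer, 1969.
6. Fredslund-Hansen, V., S. Mozes and O. Weimann, "A Tight Bound for Facial Distance Patterns in Planar Graphs," arXiv:2608.07187.
7. Geoffrion, A.M., "Customer Aggregation in Distribution Modeling," Working Paper 259, Western Management Science Institute, UCLA, 1976.
8. Hardt, R., "Semi-Algebraic Local-Triviality in Semi-Algebraic Mappings," *Amer. J. Math.* 102 (1980).
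9. Har-Peled, S. and A. Kushal, "Smaller Coresets for k-Median and k-Means Clustering," *Proc. SoCG*, 2005.
10. Ivanov, S., "Filling Minimality of Finslerian 2-Discs," *Proc. Steklov Inst. Math.* 273 (2011).
11. Joret, G. and C. Rambaud, "Neighborhood Complexity of Planar Graphs," arXiv:2302.12633.
12. Li, J. and M. Parter, "Planar Diameter via Metric Compression," *Proc. STOC*, 2019.
13. Lovász, L., "On the Number of Halving Lines," *Ann. Univ. Sci. Budapest. Sect. Math.* 14 (1971).
14. Marx, D. and M. Pilipczuk, "Optimal Parameterized Algorithms for Planar Facility Location Problems Using Voronoi Diagrams," *Proc. ESA*, 2015.
15. Mitchell, J., D. Mount and C. Papadimitriou, "The Discrete Geodesic Problem," *SIAM J. Comput.* 16 (1987).
16. Prabhu, M., C. Schwiegelshohn and S. Shyam, "The Price of Capacities for Clustering Coresets," arXiv:2612.07399.
17. Thorup, M., "Compact Oracles for Reachability and Approximate Distances in Planar Digraphs," *J. ACM* 51 (2004).
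18. Zipkin, P., "Bounds for Aggregating Nodes in Network Problems," *Math. Programming* 19 (1980).

## APPENDIX: PROOF OF THE PLANAR AGGREGATION THEOREM

The central step is Lemma 6. It bounds the number of classes of customers that a list of scenarios can distinguish, when each scenario has its own tolerance. Large tolerances are handled by covering the whole network. Small tolerances are handled by covering only the boundaries between service areas. Sampling and reweighting then turn classes into zones.

All implied constants are absolute. The notation $\tilde O$ hides a fixed power of $\log(2/a)$ in Part A, of $\log(1/\gamma)$ in Part B, and of $\log(P/\gamma)$ in Part C.

Several ingredients come from earlier work. Non-alternation is a familiar property of planar distances [12]. Distance patterns in unweighted planar graphs are counted in [6, 11, 12]; here we need connected covers with unequal tolerances. Lemma 2 uses gradients of boundary distances in the manner of Ivanov [10]. Lemma 3 is an analog of Lovász's bound on halving lines [13]. Lemma 4 adapts shortest-path separators [17] and graph Voronoi diagrams [14]. Ball growing comes from [1], and reweighting from [2].

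### A. Distances on a surface

A *surface* is a sphere or closed disc glued from finitely many Euclidean triangles, with intrinsic distance $d$ and diameter $O(1)$. Write $d_k=d(k,\cdot)$. We use three standard facts.

- Each $d_k$ is Lipschitz, and is semialgebraic on each triangle [15].
- A continuous semialgebraic function $\varphi$ is locally a product fibration over all but finitely many values [8]. At these *regular* values $v$, the level set consists of finitely many disjoint simple closed curves and arcs ending on the boundary. The function $\varphi-v$ changes sign across each.
- For Lipschitz $\varphi,\varphi'$, the area formula [5] states that $\int|\nabla\varphi\wedge\nabla\varphi'|=\iint\#\{\varphi=v,\ \varphi'=v'\}\,dv\,dv'$. Here $\wedge$ denotes the determinant.

Let $\varphi=d_k-d_{k'}$. It does not increase along a shortest path toward $k$, and does not decrease along one toward $k'$. So $\{\varphi<v\}$ and $\{\varphi>v\}$ are path connected. A nonempty regular level set is therefore a single curve, called a *bisector* of $k,k'$.

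A function *alternates* along a curve if, at four points in order, its values lie strictly on alternating sides of some level.

**Lemma 1 (No Alternation).**
*(a) For any point $r$, the function $d_r-d_k$ does not alternate along a bisector of $k,k'$.*
*(b) For points $x,x'$ of a disc, the function $s\mapsto d_s(x')-d_s(x)$ does not alternate along the boundary.*

*Proof.* (a) Let the bisector be $\{\varphi=v\}$. Put $f=\min(d_k,d_{k'}+v)$, which equals $d_k$ on it. Fix a level $c$, and let $U=\{d_r-f<c\}$ and $U'=\{d_r-f>c\}$. The sets $U$, $U'\cap\{\varphi<v\}$ and $U'\cap\{\varphi>v\}$ contain the shortest paths from their points to $r$, $k$ and $k'$ respectively. So they are path connected.

Given four alternating points, join the two in $U'$ through $U'$ on each side of the bisector. This gives a simple closed curve in $U'$ that crosses the bisector at exactly those two points. It separates the other two, contradicting the connectedness of $U$.

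(b) The sets $\{d_{x'}-d_x<c\}$ and $\{d_{x'}-d_x>c\}$ are disjoint and path connected, so they cannot contain interlaced pairs of boundary points. ∎

By (a), $d_r-d_k$ takes almost every value at most twice along a bisector, so its total variation there is $O(1)$. Since $|d_k-d_{k'}|\le d(k,k')$, the area formula gives

$$\int\big|\nabla(d_k-d_{k'})\wedge\nabla(d_r-d_{r'})\big|=O\big(d(k,k')\big).\tag{A1}$$

This follows first for $r'=k$, and then in general by subtraction.

For the next two lemmas, let $R$ be a disc of perimeter $O(1)$ with a base point $o\in\partial R$. Put $h_s=d_s-d_o$. Suppose given finitely many sites $r\in R$ with tolerances $a_r\in(0,1]$, and put $w=\sum_r1/a_r$. For $0<a\le1$, call a compact connected set *$a$-small* if on it

- $h_s$ varies by at most $a$ for every $s\in\partial R$, and
- $h_r$ varies by at most $a_r$ for every site $r$.

**Lemma 2 (Covering a Disc).** *The disc $R$ is a union of $\tilde O((w+1/a)^2)$ $a$-small sets.*

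*Proof.* Starting at $o$, bisect $\partial R$ for $\nu=O(\log(2/a))$ generations, $\nu\ge1$, until the arcs have length at most $a/4$. For an arc $J$ of any generation, with ends $s,s'$, put $\varphi_J=d_{s'}-d_s$. Every boundary function $h_s$ is within $a/4$ of a sum of at most $\nu$ functions $\varphi_J$.

Draw the level curves of each $\varphi_J$ at spacing $\eta=a/(2\nu)$, and those of each $h_r$ at spacing $a_r$. Shift the families independently and uniformly at random. Almost surely all levels are regular, and the closures of the resulting faces are $a$-small. By Euler's formula, it suffices to bound the expected numbers of curves and intersections.

The expected number of curves is $O(w+\sum_J|J|/\eta)=\tilde O(w+1/a)$. For two families, the expected number of intersections is $\int|\nabla\varphi\wedge\nabla\varphi'|$ divided by the product of their spacings. By (A1), the pairs involving a site contribute $\tilde O(w^2+w/a)$. It remains to prove that, for any two generations $\mathcal J,\mathcal J'$,

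$$\int\sum_{J\in\mathcal J,\ J'\in\mathcal J'}|\nabla\varphi_J\wedge\nabla\varphi_{J'}|=O(1).\tag{A2}$$

Let $o=s_0,s_1,\dots,s_m=o$ be all the division points. Work at an interior point where the gradients $g_i=\nabla h_{s_i}$ exist. Letting $x'\to x$ in Lemma 1(b) shows that no linear functional alternates on the cyclic sequence $(g_i)$.

Let $\alpha=|g_i\wedge g_j|$ be the largest such determinant, with $i<j$. If $\alpha=0$, the integrand vanishes. Otherwise use coordinates $(X,Y)$ in the basis $g_i,g_j$. By maximality, both coordinates of every $g_t$ lie in $[-1,1]$. Each coordinate therefore has cyclic variation at most 4, and the integrand in (A2) is at most $32\alpha$.

The functional $X+Y$ is 0 at $g_0$ and 1 at $g_i,g_j$. By non-alternation it is at least 1 at every $g_t$ with $i\le t\le j$. The triangles $(0,g_t,g_{t+1})$, $i\le t<j$, consequently cover the triangle $(0,g_i,g_j)$. Thus

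$$\alpha\le\sum_t|g_t\wedge(g_{t+1}-g_t)|.$$

By (A1), the right side has integral $O(\sum_td(s_t,s_{t+1}))=O(1)$. ∎

**Lemma 3 (Covering a Bisector).** *A bisector of $o$ and any other point of $R$ is a union of $\tilde O(w+a^{-3/2})$ $a$-small arcs.*

*Proof.* We may work on a simple arc, cutting a closed bisector in two. Each $h_r$ has variation $O(1)$ along it, so $O(w)$ cuts take care of the sites.

For the boundary functions, start at one end $x_0$. Let $x_{i+1}$ be the first point after $x_i$ for which

$$\psi_i(s)=h_s(x_{i+1})-h_s(x_i)\quad\text{satisfies}\quad\max_{s\in\partial R}|\psi_i(s)|=a/2.$$

It suffices to bound the number of these steps. Starting at $o$, divide $\partial R$ into $m=\lceil a^{-1/2}\rceil+2$ equal arcs. By bounded variation, only $O(m/a)$ steps have $|\psi_i|\ge a/4$ at a division point.

For any other step, there is a sign $\sigma$ such that $\sigma\psi_i$ equals $a/2$ at a point of one arc and is below $a/4$ at both ends. Bisect that arc repeatedly, keeping the half containing the point, until its length is at most $a/16$. This takes at most $\nu=O(\log(2/a))$ bisections. Since $\psi_i$ is 2-Lipschitz, the larger end value rises to at least $3a/8$. So some arc $J$ encountered, with ends $s,s''$ and midpoint $s'$, satisfies

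$$\sigma\psi_i(s')\ge\eta+\max\{\sigma\psi_i(s),\sigma\psi_i(s'')\},\qquad\eta=a/(8\nu).$$

Tag the step with $J$, $\sigma$, and the square of a grid of side $\eta/2$ that contains

$$\big(h_{s'}(x_i)-h_s(x_i),\ \ h_{s'}(x_i)-h_{s''}(x_i)\big).$$

Both coordinates are at most $|J|$ in absolute value. There are $O(1/a)$ possible arcs $J$, and $\sum_J|J|^2=O(1/m)$. The number of tags is therefore $O(\sum_J(1+|J|/\eta)^2)=\tilde O(a^{-3/2})$.

We claim that no tag is used twice. Let steps $i,j$, possibly equal, have the same tag, and put $\chi(t)=\sigma[h_t(x_{j+1})-h_t(x_i)]$. The common grid square gives $\chi(s')>\max\{\chi(s),\chi(s'')\}$. Also $\chi(o)=0$, and $o$ is not interior to $J$. If $\chi(s')\le0$, then $\chi$ alternates at $s,s',s'',o$, contrary to Lemma 1(b). Hence

$$\sigma h_{s'}(x_{j+1})>\sigma h_{s'}(x_i)\quad\text{for all steps } i,j \text{ with this tag.}$$

Two such steps $i<j$ would make $h_{s'}$ alternate at $x_i,x_{i+1},x_j,x_{j+1}$, contrary to Lemma 1(a). ∎

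### B. Classes of nodes

Let $G$ be planar with diameter at most 1. We assume at least four nodes, since otherwise singleton classes suffice in all applications below. Complete its underlying simple graph to a triangulation, and give each edge the distance between its ends as its length.

Fill each triangular face, of perimeter $\ell$, with the sides and top of a square prism of perimeter and height $\ell$. A path through this filling either reaches the top or projects to a boundary path that is no longer. Thus no shortcuts arise. We obtain a sphere $\Sigma$ of diameter $O(1)$ with the same distances between nodes. Until the proof of Lemma 6, "triangle" means a face of $G$.

Let $T$ be a spanning forest of rooted trees whose root paths have length at most 1. Let $T^*$ be the graph on the triangles, adjacent across edges outside $T$. It is connected and has maximum degree 3.

**Lemma 4 (Cutting).** *Mark $m\ge1$ triangles so that each component left in $T^*$ is a tree, attached to the marked triangles by at most two edges. Let $\Gamma$ consist of the sides of the marked triangles and the root paths from their corners. Then $\Gamma$ is connected and has length $O(m)$. Its $O(m)$ faces correspond to the marked triangles and the remaining components. Cutting along $\Gamma$ turns each face into a disc of perimeter and diameter $O(1)$.*

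*Proof.* The edges outside $T$ and the marked sides form a forest in the dual. So $T$ together with the marked sides is connected and has the stated faces. We obtain $\Gamma$ from it by pruning leaves, which preserves both properties.

The boundary walk of an unmarked face traverses one or two edges outside $T$. Between these it stays in one tree, and it can reverse direction only at the root. Each such *stretch* therefore climbs toward the root and then descends, and has length at most 2. This bounds the perimeter. Every point of a face reaches its boundary within distance $O(1)$, which bounds the diameter. ∎

Let $R$ be one of these discs, with intrinsic distance $d^R$. For a node $r$ and $x\in R$, the true distance $d(r,x)$ is the minimum of the quantities $d(r,s)+d^R(s,x)$, $s\in\partial R$, together with $d^R(r,x)$ if $r$ is interior to $R$. Hence:

> **(A3)** Suppose that $a_r\ge a$, and that $r$ is listed as a site if it is interior to $R$. Then $d(r,\cdot)-d^R(o,\cdot)$ varies by at most $a_r$ on every $a$-small subset of $R$.

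Let $\gamma<1$ be a power of $1/4$, and put $\delta=\sqrt\gamma$. Consider a finite list of scenarios $\theta$, each with $|\theta|$ sites and a tolerance $a_\theta\in\{\gamma,2\gamma,4\gamma,\dots,1\}$. Each occurrence of a site inherits the tolerance of its scenario. Put

$$W=\sum_\theta|\theta|/a_\theta,\qquad t=\#\{\theta:a_\theta<\delta\}.$$

Define pseudometrics on $\Sigma$, nonincreasing in $a$, by

$$\rho_a(x,x')=\max_{\theta:\,a_\theta\ge a}\ \max_{k,k'\in\theta}\frac{|(d_k-d_{k'})(x)-(d_k-d_{k'})(x')|}{a_\theta},$$

where an empty maximum is 0. The *label* of a node in $\theta$ is its cheapest site, with ties broken in a fixed order. For nodes $x,x'$ with labels $k,k'$, put

$$\Delta_\theta(x,x')=[f_{k'}(x)-f(x)]+[f_k(x')-f(x')].$$

The prices cancel in this expression. Thus $0\le\Delta_\theta\le2$, and $\Delta_\theta\le a_\theta\rho_a$ whenever $a\le a_\theta$. Also $\Delta_\theta=0$ when the labels agree. Fix a node $o_*$.

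**Lemma 5 (Covers and Walls).**
*(a) The sphere $\Sigma$ is a union of $\tilde O(W/\delta+\delta^{-2})$ compact connected sets of $\rho_\delta$-diameter at most 2.*
*(b) For each $\theta$ there is a connected set $X_\theta\ni o_*$ that meets every path between nodes with different labels. With $a=a_\theta$, it is a union of $\tilde O(W+|\theta|a^{-3/2})$ compact connected sets of $\rho_a$-diameter at most 2.*

*Proof.* (a) Let $T$ be a shortest-path tree, so that $T^*$ is a tree. For each site occurrence with tolerance $a_r\ge\delta$, put weight $1/a_r$ on an incident triangle. Root $T^*$. Working upward, mark a triangle whenever the weight of its subtree, excluding the parts already cut off by marks, exceeds $1/\delta$. Then mark the root and all lowest common ancestors of marked triangles.

There are $O(W\delta+1)$ marks. Each remaining component has weight at most $1/\delta$ and at most two attaching edges. A site interior to a face of $\Gamma$ has all its incident triangles in that face, and marked triangles have no interior nodes. So every disc of Lemma 4 has $w\le1/\delta$. Apply Lemma 2 with $a=\delta$, followed by (A3).

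(b) Perturb the prices to remove ties at nodes without changing labels. Let $\kappa$ labels occur. If $\kappa=1$, take $X_\theta=\{o_*\}$. Otherwise, the nodes labeled $k$ carry a shortest-path tree rooted at $k$. Let $T$ be the union of these trees.

By Euler's formula, $T^*$ has $\kappa-1$ independent cycles. After its leaves are repeatedly deleted, it has $2\kappa-4$ vertices of degree 3. Mark these, or one vertex of the cycle if $\kappa=2$. Lemma 4 then applies with $m=O(|\theta|)$.

The root path from a node interior to a disc $R$ first meets $\Gamma$ on one of the at most two stretches of $\partial R$. So at most two labels occur inside $R$. Suppose that two do, say $k$ and $k'$. Let $o,o'$ be the points of their stretches nearest the roots. If $x$ is interior with label $k$, or $x=o$, then its tree path to $o$ lies in $R$, and

$$f(o)+d^R(o,x)=f(x)<f_{k'}(x)\le f(o')+d^R(o',x).$$

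The symmetric inequality holds for $k'$. Hence a bisector $\beta_R$ of $o,o'$ in $R$, at a regular level near $f(o')-f(o)$, separates the two labels. It also separates $o$ from $o'$, so it meets $\partial R$.

Let $X_\theta$ consist of $\Gamma$, the curves $\beta_R$, and a shortest path from $o_*$ to $\Gamma$. The path and $\Gamma$ are covered by $O(|\theta|/a)$ walks of length at most $a$. Cover each $\beta_R$ by Lemma 3, listing the site occurrences interior to $R$ that have tolerance at least $a$. Their weights total at most $W$ over all discs. Now apply (A3). ∎

**Lemma 6 (Classes).** *The nodes of $G$ can be partitioned into $\tilde O((t+1/\delta)W+\delta^{-2})$ classes such that*

$$\Delta_\theta(x,x')\le\Lambda a_\theta,\qquad\Lambda=O\big(\log((W+2)/\gamma)\big),$$

*for every listed $\theta$ and all $x,x'$ in one class.*

*Proof.* Take the sets of Lemma 5(a), those of Lemma 5(b) for all $a_\theta<\delta$, and $\{o_*\}$. Since $a_\theta^{-1/2}\le1/\delta$, their number is

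$$M=\tilde O\big((t+1/\delta)W+\delta^{-2}\big).$$

Let $B$ be the graph of a fine triangulation of $\Sigma$ that includes the nodes of $G$ and has triangles of diameter at most $\gamma/2$. Replace each of the $M$ sets by its *patch*, the vertex set of all fine triangles meeting it. A patch is connected in $B$ and has diameter at most 4 in the corresponding pseudometric.

For $a=\gamma,2\gamma,\dots,\delta/2$, let $Y_a$ be the union of the patches from $\{o_*\}$ and from the $X_\theta$ with $a_\theta\le a$. Let $Y_\delta$ be the union of all patches, which is all of $B$, and let $Y_{\gamma/2}=\emptyset$. For $a\ge\gamma$, the set $Y_a$ is connected and its patches have $\rho_a$-diameter at most 4. Nodes in one component of $B-Y_a$ have equal labels whenever $a_\theta\le a$.

Fix $a\ge\gamma$. Let $U$ be a component of $B-Y_a$, and let $\partial U\subseteq Y_a$ be its set of neighbors. Both $U$ and its complement are connected, so the edges between them form a dual cycle. Consecutive edges of that cycle share a triangle, and therefore $\partial U$ is connected.

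Put $\lambda=4(2\log_{4/3}(2M)+1)$. Choose a maximal set $Z_U\subseteq\partial U$ whose pairwise $\rho_a$-distances exceed $\lambda$. Call $U$ *large* if $|Z_U|\ge8$ or if $U$ contains a site of a listed scenario.

*Claim 1. If $U$ is not large, then $U\cup\partial U$ has $\rho_a$-diameter $O(\lambda)$.*

The set $\partial U$ is connected and is covered by seven balls of radius $\lambda$, so its diameter is $O(\lambda)$. Let $x\in U$ and $\varphi=d_k-d_{k'}$, with $k,k'$ in one scenario. The vertices of the fine triangles meeting a shortest path from $x$ to $k$ form a connected set. Since $k\notin U$, this set contains some $z\in\partial U$, and $\varphi(z)\le\varphi(x)+\gamma$. Using $k'$ gives a point $z'\in\partial U$ with $\varphi(z')\ge\varphi(x)-\gamma$. This proves the claim.

*Claim 2. The sum of $|Z_U|$ over large components is at most $8M+7W$.*

There are at most $W$ sites, so it suffices to show that $S=\sum_{|Z_U|\ge8}|Z_U|$ is at most $8M$. Assume $S>0$. Assign each of these $S$ pairs $(U,z)$ to a patch of $Y_a$ containing $z$. Give each patch a weight equal to its number of pairs plus $S/M$. The total weight is at most $2S$.

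In the intersection graph of these patches, grow a ball until the next layer would multiply its weight by at most $4/3$. Keep the ball as a cluster, discard that layer, and repeat on the remaining patches. Each ball has radius at most $\log_{4/3}(2M)$. The clusters are thus disjoint connected vertex sets of $\rho_a$-diameter at most $\lambda$. At most a quarter of the weight is discarded, so at least $S/2$ pairs survive.

A cluster contains at most one point of each $Z_U$. Contracting the clusters and the components with $|Z_U|\ge8$ therefore yields a simple planar bipartite graph with at least $S/2$ edges and at most $M+S/8$ vertices. Hence $S/2\le2(M+S/8)$, which proves the claim.

We now give each node $x$ a key. Let $a\in\{\gamma,\dots,\delta\}$ be least such that $x$ is not in a large component of $B-Y_a$. Either $x\in Y_a$ or Claim 1 applies. In both cases, some connected set $K\ni x$ of $\rho_a$-diameter $O(\lambda)$ contains an entire patch $A$ of $Y_a$.

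- If $K$ avoids $Y_{a/2}$, the key is $(a,A)$.
- Otherwise $a>\gamma$, the node $x$ lies in a large component $U$ of $B-Y_{a/2}$, and $K$ meets $\partial U$. The key is $(a,U,z)$, where $z\in Z_U$ is within $\rho_{a/2}$-distance $\lambda$ of $K$.

Two nodes with the same key lie in one component of $B-Y_{a/2}$, so $\Delta_\theta=0$ when $a_\theta<a$. They are also within $\rho_a$-distance $O(\lambda)$, so $\Delta_\theta=O(\lambda)a_\theta$ when $a_\theta\ge a$. By Claim 2 there are at most $9M+7W$ keys for each $a$. ∎

### C. Proof of Theorem 1

**Step 1. Districts.** We may assume that a $(p,D)$-plan exists. Choose a maximal set of customers at pairwise distances above $2D$, and call them centers. There are at most $p$ of them, since no facility of that plan serves two. Attach every customer to a center within $2D$.

Call two centers adjacent if they are within $6D$. Grow balls as in Claim 2, with unit weights and factor 2. This places at least half the centers in mutually nonadjacent clusters of radius at most $\log p$. Repeat on the discarded centers, for at most $1+\log p$ rounds in all. The customers attached to one cluster form a *district*.

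A facility of a $(p,D)$-plan serves at most one district from each round. So the plan has at most $P=\lfloor p(1+\log p)\rfloor$ facility-district pairs.

For district $i$, let $G_i$ be the subnetwork induced by the nodes within $D'=(6\log p+3)D$ of the center from which its cluster was grown. It is planar and connected, has diameter at most $2D'$, and contains every path of length at most $D$ from a customer of the district. Its distances are at least those of $G$, with equality on the links a $(p,D)$-plan uses for this district.

Measure distances for district $i$ in $G_i$, and scale so that $2D'=Q=1$. A *joint scenario* consists of one scenario in each $G_i$, with at most $P$ sites altogether. We shall construct $\tilde O(P\gamma^{-3/2})$ zones, each within a district, whose total gap is $\tilde O(\gamma)$ in every joint scenario.

This suffices. Apply the Proposition in each district, and take $\gamma$ to be a power of $1/4$ within a factor 4 of $\epsilon/\log^{C'}(2p/\epsilon)$, for a large constant $C'$.

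**Step 2. A finite list.** Take any $m$ nodes of $G_i$ and $0<\eta<1$. The nodes of $G_i$ split into $(2m/\eta)^{O(1)}$ sets on which each of the $m$ distances varies by at most $\eta$. To see this, apply Lemma 5(a) to one scenario on these $m$ nodes, with tolerance $\delta\in(\eta/8,\eta/4]$. Then subdivide according to the first distance in steps of $\eta/2$.

Now put $\eta=\gamma/P$, and draw a customer $l$ of district $i$ with probability proportional to demand. Choose a maximal set $S_i$ of nodes with $\mathbb E|d(k,l)-d(k',l)|>\eta$ for distinct $k,k'\in S_i$. For each pair, the difference exceeds $\eta/2$ with probability at least $\eta/2$. By a union bound, some $m=O(\eta^{-1}\log(2|S_i|))$ customers distinguish every pair in this way. The preceding paragraph gives $|S_i|\le(2m/\eta)^{O(1)}$, and hence $|S_i|\le(P/\gamma)^{O(1)}$.

Next choose a maximal set of customers whose vectors of distances to $S_i$ differ pairwise by more than $\gamma$ in some coordinate. It too has size $(P/\gamma)^{O(1)}$. Merge each customer into a representative whose vector is within $\gamma$ of its own.

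In any joint scenario, subtract the least price in each district and delete the sites priced above 1, which are dominated. Move each remaining site to a member of $S_i$ within $\eta$ in the mean sense above, and round the prices to multiples of $\gamma$. Together with the merging, these moves change each $f_k(l)$ by at most an amount $e_l$ with $\sum_lq_le_l\le3\gamma$. The total gap of any zones formed from merged customers therefore changes by at most $6\gamma$.

We may thus work with $(P/\gamma)^{O(1)}$ customers and a set $\Theta$ of $(P/\gamma)^{O(P)}$ joint scenarios.

**Step 3. Small average loss.** We claim that there are $N=\tilde O(P\gamma^{-3/2})$ and $\gamma'=\tilde O(\gamma)$ with the following property. For every probability distribution $\pi$ on $\Theta$, the customers split into at most $N$ classes, each within a district, such that

$$\mathbb E_\pi\Delta_\theta(l,l')\le\gamma'\quad\text{whenever } l,l' \text{ share a class.}\tag{A4}$$

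For each $a=\gamma,2\gamma,\dots,1$, draw $\lceil c(a/\gamma)\log(P/\gamma)\rceil$ independent samples from $\pi$ and give them tolerance $a$. Apply Lemma 6 in each district, with $\delta=\sqrt\gamma$. Whatever the draws,

$$t=\tilde O(\delta/\gamma)=\tilde O(1/\delta),\qquad\sum_iW_i=\tilde O(P/\gamma).$$

So there are $\tilde O(P\gamma^{-3/2})$ classes, and one value $\Lambda=O(\log(P/\gamma))$, at least 1, can be fixed in advance.

For a large constant $c$, a union bound shows that the following holds with positive probability. Whenever a pair of customers and a tolerance $a$ satisfy $\pi\{\Delta_\theta>\Lambda a\}>\gamma/a$, some sample of tolerance $a$ has $\Delta_\theta>\Lambda a$ for that pair. Fix such draws. Every pair within a class then satisfies $\pi\{\Delta_\theta>\Lambda a\}\le\gamma/a$ for all $a$. Therefore

$$\mathbb E_\pi\Delta_\theta\le\Lambda\gamma+\sum_a\Lambda a\cdot\frac\gamma a=\tilde O(\gamma).$$

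**Step 4. Forming the zones.** We may take $N\ge P/\gamma$. Make each customer of demand above $1/N$ a zone by itself. There are fewer than $N$ such zones, and they have zero gap.

Give every $\theta\in\Theta$ weight 1. While the unassigned demand $q_*$ exceeds $\gamma$, let $\pi$ be proportional to the weights. Some class of Step 3 contains unassigned demand at least $q_*/N$. From its unassigned customers choose a new zone $L$ with demand $q(L)\in[q_*/N,\,2/N]$. Choose $l_0\in L$ and put

$$g_\theta=\sum_{l\in L}q_l\,\Delta_\theta(l,l_0).$$

Serving $L$ from the label of $l_0$ shows that $\operatorname{gap}(L,\theta)\le g_\theta$. Moreover $g_\theta\le4/N$, and $\mathbb E_\pi g_\theta\le\gamma'q(L)$ by (A4). Multiply the weight of each $\theta$ by $1+Ng_\theta/4$, and repeat.

In each round the total weight grows by a factor of at most $\exp(N\gamma'q(L)/4)$. Let $G_\theta$ be the sum of $g_\theta$ over all rounds. Since $1+x\ge2^x$ on $[0,1]$,

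$$2^{NG_\theta/4}\le|\Theta|\,e^{N\gamma'/4},\qquad\text{so}\qquad G_\theta\le2\gamma'+\frac{4\log|\Theta|}{N}=\tilde O(\gamma).$$

Each round removes at least a fraction $1/N$ of the unassigned demand, so there are at most $N\ln(1/\gamma)+1$ rounds. Put the leftover customers into one zone per district. Their total gap is at most $2\gamma$.

This completes the construction required in Step 1. Inequality (6) follows by replacing an optimal plan while keeping $b$ and $z$ fixed. ∎

### D. Proof of the Corollary

Step 1 and the choices of $S_i$ and the representatives are greedy procedures on the distance matrix. Step 4 uses only the inequalities $\mathbb E_\pi\Delta_\theta(l,l_0)\le\gamma'$ for $l\in L$. A suitable zone can thus be found by trying each unassigned $l_0$ and listing the unassigned customers of its district that satisfy them. No surface need be constructed. The work is polynomial in $|\Theta|$ and $P/\gamma$, which gives the first assertion.

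For the second, keep Steps 1 and 2. Replace $\Theta$ by the polynomially many rounded scenarios with two sites in a single district, setting $\Delta_\theta=0$ in the other districts. Run Steps 3 and 4 with a power $\gamma_1$ of $1/4$, of order $\gamma/P^2$, in place of $\gamma$. Now $\sum_iW_i=\tilde O(1/\gamma_1)$, so the number of zones is

$$\tilde O(\gamma_1^{-3/2}+P/\gamma_1)=\tilde O(P^3\gamma^{-3/2}).$$

Every two-site scenario accumulates loss $\tilde O(\gamma_1)$. In a rounded joint scenario, a nonzero $\Delta_\theta(l,l_0)$ is unchanged when only the labels of $l$ and $l_0$ are retained. Summing over at most $P^2$ pairs of sites, and adding the leftover zones, bounds the total gap by $\tilde O(\gamma)$. ∎
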